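# Exact Proportional Fairness with Many Centers for Bounded Signals and High-Dimensional Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering with $k$ centers is in the exact core if no group of mass above $1/k$ unanimously prefers a new center. Some distributions on the unit square have no such clustering for infinitely many $k$. We show that irrelevant noisy features remove this obstruction. Take any distribution with bounded support and append at least $k$ independent Gaussian coordinates of a fixed variance, however small. Once $k$ is sufficiently large, the resulting distribution has an exact core. The threshold on $k$ depends on the ratio of the support radius to the noise level and on one moment ratio of the distribution, but not on the dimension of the signal or of the noise. As consequences, we obtain exact cores for some high-dimensional Gaussians and convex bodies over a growing range of budgets, and for polynomially large samples. The proof starts from a fractional clustering that just meets the quota and rounds it at the cost of a constant number of centers. Arranging the centers in regular simplices then gains the equivalent of $\Omega(\log k)$ centers.

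## 1 Introduction

Suppose a platform summarizes its users by $k$ representative profiles. Each user is a long feature vector. A few features carry real structure, and most are noise. A group containing more than a $1/k$ fraction of the users has grounds to object if one new profile would be closer to each of them than any existing profile is. A choice of profiles that meets no such objection lies in the *exact core* (Chen et al., 2019).

Mandal et al. (2026) asked which probability distributions have an exact core. They constructed a distribution on the unit square whose core is empty for infinitely many $k$. They also proved existence for large $k$ when the distribution is mostly atomic, or has a density in at most five dimensions. For Gaussians they proved existence when $k\leqslant4$ and conjectured it for every $k$. None of these results covers a high-dimensional density once $k\geqslant5$.

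Noise could plausibly make matters worse. Every added coordinate gives an objecting group another direction in which to search, and the structured features may already contain a counterexample. This leads to our question.

*Can exact proportional fairness be guaranteed for noisy high-dimensional data when the underlying signal is arbitrary?*

### 1.1 Our Results

In Section 3, we answer this positively for bounded signals, large budgets, and at least as many noise coordinates as centers. Let $\nu$ be any probability measure with bounded support in $\mathbb R^d$, and let $\sigma>0$. For all sufficiently large $k$ and every $D\geqslant k$, the product $\nu\otimes N(0,\sigma^2I_D)$ has a $k$-clustering in which every deviating group has mass at most $1/(k+c\log k)$, for a constant $c>0$ (Theorem 1).

The signal may be singular or atomic, and it may be the planar counterexample mentioned above. The threshold on $k$ is uniform in $d$ and $D$. It depends only on the radius of the support divided by $\sigma$ and on the moment ratio in Definition 2.

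In Section 4, we deduce that exact cores exist in the following cases, always for $k$ above such a threshold:

- Gaussians whose largest covariance eigenvalue has multiplicity at least $k$.
- Uniform measures on the product of a convex body and a suitably scaled ball of dimension at least $k^3$.
- With high probability, samples of size $O((d+D)k^4\log^2k)$ from a distribution covered by Theorem 1.

These results do not settle the Gaussian conjecture, nor existence for all densities in a fixed dimension. Our noise dimension must grow with $k$, and the threshold produced by the proof is very large.

### 1.2 Related Work

**Proportionally fair clustering.** Chen et al. (2019) introduced the model, and Micha & Shah (2020) studied unrestricted Euclidean centers. General guarantees relax either the improvement in distance, by a factor of 2 (Cookson et al., 2026), or the quota, by a factor of 4.911 (Song et al., 2026). The closest work is that of Mandal et al. (2026). Their theorem for densities fixes the dimension and uses lattices that beat the quota by a constant factor. Our margin is of lower order, so we must control masses up to an error of $o(k^{-2}\log k)$. We use their sampling theorem and their reduction from general covariances to the identity.

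**Spatial competition.** Defending a point set against one entrant is a one-round Voronoi game (Cheong et al., 2004; de Berg & van Wordragen, 2026). Random utility shocks are known to stabilize location games when they are large enough (de Palma et al., 1985). In those models the shocks are exogenous and independent across competitors. Here the noise can be small, and an entrant chooses both its exposure to the noise and its correlation with the incumbents.

**Fractional solutions and rounding.** Our first step uses the self-play argument behind stable lotteries (Cheng et al., 2019), in a Poisson form close to the games of Anantharam & Baccelli (2020). Our rounding is the iterative method of Beck & Fiala (1981), combined with the standard device of avoiding large singular directions.

**Gaussian maxima.** The regular simplex is the classical candidate for making the maximum of Gaussian variables large; see Mulgund (2026) on the weak simplex conjecture. We do not use that extremal result. We need a quantitative bound that survives conditioning on a direction chosen by the challenger.

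## 2 Preliminaries

All distances are Euclidean, and centers may be placed anywhere. A $k$-clustering is a nonempty set $\mathcal C$ of at most $k$ centers. We write $B_R^d$ for the closed ball of radius $R$ about the origin of $\mathbb R^d$.

**Definition 1** (Exact core). The deviation region of a challenger $y$ is $\operatorname{Dev}(\mathcal C,y)=\{z:\|z-y\|<\min_{z'\in\mathcal C}\|z-z'\|\}$. A $k$-clustering is an *exact core* of $\mu$ for budget $k$ if $\mu(\operatorname{Dev}(\mathcal C,y))\leqslant1/k$ for every $y$.

**Definition 2** (Moment ratio). For a probability measure $\nu$ with bounded support in $\mathbb R^d$, let
$$\kappa(\nu)=\inf_L\frac{\left(\int|L|\,d\nu\right)^2}{\int L^2\,d\nu},$$
where $L$ ranges over affine functions that are not zero $\nu$-almost everywhere.

We always have $0<\kappa(\nu)\leqslant1$, because norms on a finite-dimensional space are equivalent. If $\nu$ has finite support, then $\kappa(\nu)$ is at least the mass of its smallest atom. If $\nu$ is log-concave, then $\kappa(\nu)$ is at least an absolute constant, by the moment comparison that follows from Borell (1974).

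**Example 1** (Orthogonal centers). Let $\mu$ be the standard Gaussian on $\mathbb R^{k+1}$, and put centers at $se_1,\ldots,se_k$, where $s>0$. By symmetry, the challenger $se_{k+1}$ captures mass exactly $1/(k+1)$. Even against this challenger, the clustering has only one center's worth of room.

We write $\varphi$ for the standard normal density and $\overline\Phi$ for its upper tail. We use two classical inequalities.

**Lemma 1** (Slepian, 1962; Šidák, 1967). *Let $W$ and $W'$ be centered Gaussian vectors.*

1. *If corresponding variances agree and $\operatorname{Cov}(W_i,W_j)\leqslant\operatorname{Cov}(W'_i,W'_j)$ for all $i\ne j$, then $\Pr[W_i\leqslant t_i\ \forall i]\leqslant\Pr[W'_i\leqslant t_i\ \forall i]$ for all real $t_i$.*
2. *For all $t_i\geqslant0$, one has $\Pr[|W_i|\leqslant t_i\ \forall i]\geqslant\prod_i\Pr[|W_i|\leqslant t_i]$.*

## 3 Exact Core Existence Under Gaussian Noise

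**Theorem 1.** *For every $R>0$ there are constants $K$ and $c>0$ with the following property. Let $k\geqslant K$ and $\sigma>0$, and suppose that:*

- *$\nu$ is a Borel probability measure on $B^d_{R\sigma}$, for any $d\geqslant0$, with $\kappa(\nu)\geqslant(\log k)^4/k$;*
- *$\gamma$ is a Gaussian measure on $\mathbb R^D$ whose largest covariance eigenvalue is $\sigma^2$ and has multiplicity at least $k$.*

*Then $\mu=\nu\otimes\gamma$ has a $k$-clustering $\mathcal C$ such that*
$$\mu(\operatorname{Dev}(\mathcal C,y))\leqslant\frac1{k+c\log k}\qquad\text{for every }y\in\mathbb R^{d+D}.$$

For a fixed $\nu$, the condition on $\kappa(\nu)$ holds for all large $k$. This gives the statement announced in the introduction.

**Corollary 1.** *For every Borel probability measure $\nu$ with bounded support in $\mathbb R^d$ and every $\sigma>0$, there is a $K$ such that $\nu\otimes N(0,\sigma^2I_D)$ admits an exact core for every budget $K\leqslant k\leqslant D$.*

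The proof has three steps. A center has a *direction* in the noise space and a *type*, which records its position in the signal space and the length of its noise component. Centers with orthogonal directions give each data point independent Gaussian scores.

First, we allow a Poisson number of independent centers of each type. A fixed-point argument yields a measure of total mass $k$ on types against which an independent challenger wins mass at most $1/k$ (Appendix B).

Second, we round this measure to integers. Independent sampling would create relative errors of order $k^{-1/2}$, which is too much. The interaction between types factors through an operator of bounded nuclear norm, and this permits a relative error of $O(1/k)$ in every dimension (Appendix C).

Third, we group centers of equal type into regular simplices, almost all of size $\Theta(\log k)$. Vertices of one simplex rarely attract the same data point, so less of their coverage is wasted. The relative gain is $\Omega((\log k)/k)$, which exceeds the rounding error. The directions in a simplex sum to zero, so a challenger cannot become negatively correlated with some centers without becoming positively correlated with others. Convexity makes that trade unprofitable (Appendix D). A challenger strongly aligned with one center loses too many points to that center (Appendix E).

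**Remark 1** (The moment ratio). Some condition like the one on $\kappa(\nu)$ is needed for the strict margin. Let $\nu$ be uniform on $J\geqslant2$ orthonormal vectors, so that $\kappa(\nu)=1/J$. In any $k$-clustering, some center serves mass at least $1/k$. Its signal component lies outside the convex hull of some $J-1$ of the atoms. Projecting that component onto this hull gives a challenger that captures mass at least $1/k-1/J$.

## 4 Consequences for Classical Distributions and Samples

### 4.1 Gaussians and Convex Bodies

Taking $d=0$ in Theorem 1 proves the Gaussian conjecture of Mandal et al. (2026) in the following range.

**Corollary 2.** *There is an absolute constant $K$ such that a Gaussian whose largest covariance eigenvalue has multiplicity $D$ admits an exact core for every budget $K\leqslant k\leqslant D$.*

The strict margin lets us replace Gaussian noise by uniform noise in a ball.

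**Corollary 3.** *For every $R>0$ there is a $K$ such that, for every $d$ and every convex body $A\subseteq B_R^d$, the uniform measure on $A\times B^D_{\sqrt{D+2}}$ admits an exact core for every budget $K\leqslant k\leqslant D^{1/3}$.*

*Proof.* The uniform measure on $A$ is log-concave. Take the clustering that Theorem 1 gives for standard Gaussian noise. Its noise components span at most $k-1$ dimensions (Appendix D). Membership in a deviation region therefore depends on the noise only through a $k$-dimensional projection.

A uniform point of $B^D_{\sqrt{D+2}}$ is distributed as the first $D$ coordinates of a uniform point on the sphere of the same radius in $\mathbb R^{D+2}$. By Diaconis & Freedman (1987), each of its $k$-dimensional projections is within total variation distance $2(k+3)/(D-k-1)\leqslant3/k^2$ of a standard Gaussian. For large $k$, this error is smaller than the margin in Theorem 1. □

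### 4.2 Finite Samples

**Corollary 4.** *Under the hypotheses of Theorem 1, with $K$ enlarged if necessary, let $\zeta\in(0,1)$ and draw*
$$N\geqslant C_0k^3\big((d+D)k\log^2k+\log(1/\zeta)\big)$$
*independent points from $\mu$, where $C_0$ is an absolute constant. With probability at least $1-\zeta$, their empirical measure admits an exact core for budget $k$.*

*Proof.* The clustering in Theorem 1 is an exact core of $\mu$ for budget $k'=k+1$. Theorem 3 of Mandal et al. (2026) states that a sample of size $O\big(k'\varepsilon^{-2}((d+D)k'\log^2k'+\log(1/\zeta))\big)$ has the following property with probability at least $1-\zeta$: every such core has all empirical deviation masses at most $(1+\varepsilon)/k'$. Take $\varepsilon=1/k$. □

## 5 Discussion

Theorem 1 shows that, for a bounded signal and a large budget, no obstruction to the exact core survives enough Gaussian noise coordinates. Two restrictions separate it from the Gaussian conjecture.

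The first is boundedness. We use it to make all types of centers comparable at every data point, which fails when the signal has Gaussian tails.

**Open Question 1.** Does Corollary 1 hold when $\nu$ is a Gaussian, or a finite mixture of Gaussians?

The second is the requirement $D\geqslant k$. When $k$ is much larger than $D$, the simplices cannot be mutually orthogonal, and the correlations between them must also be controlled.

**Open Question 2.** Does Theorem 1 hold when the noise dimension is only polylogarithmic in $k$?

## AI Use Statement

This manuscript and its proofs were produced by an AI system. No step relies on a computer calculation.

## References

Venkat Anantharam and François Baccelli. Nash equilibrium structure of Cox process Hotelling games. *arXiv:2008.06617*, 2020.

József Beck and Tibor Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3(1):1–8, 1981.

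Christer Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 12:239–252, 1974.

Xingyu Chen, Brandon Fain, Liang Lyu, and Kamesh Munagala. Proportionally fair clustering. In *ICML*, pp. 1032–1041, 2019.

Yu Cheng, Zhihao Jiang, Kamesh Munagala, and Kangning Wang. Group fairness in committee selection. In *ACM EC*, 2019.

Otfried Cheong, Sariel Har-Peled, Nathan Linial, and Jiří Matoušek. The one-round Voronoi game. *Discrete & Computational Geometry*, 31:125–138, 2004.

Benjamin Cookson, Eva Deltl, and Yeeseok Oh. Optimally selecting representative agents from a metric space. *arXiv:2608.29097*, 2026.

Mark de Berg and Geert van Wordragen. Improved bounds for discrete Voronoi games. *arXiv:2602.16518*, 2026.

André de Palma, Victor Ginsburgh, Yorgos Papageorgiou, and Jacques-François Thisse. The principle of minimum differentiation holds under sufficient heterogeneity. *Econometrica*, 53(4):767–781, 1985.

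Persi Diaconis and David Freedman. A dozen de Finetti-style results in search of a theory. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 23:397–423, 1987.

Irving Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS*, 3(1):170–174, 1952.

Debmalya Mandal, Nisarg Shah, and Ziqi Yu. Proportionally fair clustering of distributions. Preprint, 2026.

Evi Micha and Nisarg Shah. Proportionally fair clustering revisited. In *ICALP*, pp. 85:1–85:16, 2020.

Abhijeet Mulgund. Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture. *arXiv:2607.14087*, 2026.

Zbyněk Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62:626–633, 1967.

David Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 41(2):463–501, 1962.

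Haoyu Song, Thành Nguyen, and Young-San Lin. A few good choices. In *SODA*, pp. 4861–4874, 2026.

# Appendix

## A Scores and Tail Estimates

After translating and scaling, we may assume that $\gamma$ is centered, $\sigma=1$, and $R\geqslant1$. Until the end of Appendix E, we also assume that $\gamma=N(0,I_D)$ with $D\geqslant k$. Data points are written $(x,\xi)$, with $x\in B_R^d$.

The letters $c$ and $C$ denote positive constants that depend only on $R$ and may change between lines. The same applies to the constants implicit in $O(\cdot)$ and $\asymp$. The budget $k$ is always sufficiently large in terms of $R$.

Define $r$ by $\overline\Phi(r)=1/k$, so that $r^2=(2+o(1))\log k$. The usual Mills bounds state that $t\leqslant\varphi(t)/\overline\Phi(t)\leqslant t+1$ for $t\geqslant1$. Integrating them gives
$$\overline\Phi(t+y)\leqslant e^{-ty}\,\overline\Phi(t)\quad(t\geqslant1,\ y\geqslant0),\qquad \overline\Phi(t')=e^{O(r|t-t'|)}\,\overline\Phi(t)\quad(t,t'\in[1,4r]).\tag{1}$$

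**Definition 3** (Types and scores). Write a location as $(a,(r+b)v)$, with $a\in\mathbb R^d$, $b\geqslant-r$, and $v$ a unit vector in $\mathbb R^D$. Its *type* is $\theta=(a,b)$ and its *direction* is $v$. Its *score* at $(x,\xi)$ is
$$U_\theta=(r+b)(Z-r)-m_\theta(x),\qquad Z=\langle\xi,v\rangle,\qquad m_\theta(x)=\tfrac12\big(\|x-a\|^2+b^2\big).\tag{2}$$

The squared distance from $(x,\xi)$ to this location is $\|\xi\|^2-r^2-2U_\theta$. Thus a data point prefers higher scores. For $b>-r$, put
$$h_\theta(x,u)=r+\frac{u+m_\theta(x)}{r+b},\qquad p_\theta=\overline\Phi(h_\theta),\qquad f_\theta=\frac{\varphi(h_\theta)}{r+b}=-\partial_up_\theta.$$
Given $x$, the score equals $u$ exactly when $Z=h_\theta(x,u)$. It has upper tail $p_\theta$ and density $f_\theta$.

We use the two sets of types
$$\Theta=B_R^d\times[-1,1],\qquad\Theta^+=B_R^d\times[-\log r,\log r],$$
and the notation
$$u_0=5\log r,\quad I=[-u_0,r^2],\quad Q(u)=k\,\overline\Phi(r+u/r),\quad \omega(u)=e^{-u+|u|/2},\quad w_\theta=\frac{e^{-b^2/2}}k.$$

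**Lemma 2.** *Let $\theta\in\Theta^+$. For $|u|\leqslant u_0$, one has $Q(u)\asymp e^{-u}$ and $p_\theta\asymp f_\theta\asymp w_\theta e^{-u}$. For all real $u$, one has $f_\theta\leqslant Cw_\theta\,\omega(u)$. For every constant $c_0>0$ depending only on $R$,*
$$\int_I(1+Q^2)\,e^{-c_0Q}\,\omega\,du\leqslant C.\tag{3}$$

*Proof.* Put $y=h_\theta-r$. Since $k\varphi(r)/r\to1$,
$$kf_\theta=(1+o(1))\,e^{-ry-y^2/2},\qquad ry=(u+m_\theta)\Big(1+O\Big(\frac{\log r}r\Big)\Big),\qquad m_\theta=\frac{b^2}2+O(1).\tag{4}$$
This gives both estimates for $f_\theta$. The Mills bounds give the estimates for $p_\theta$ and $Q$. For (3), use $Q\asymp e^{|u|}$ on $[-u_0,0]$, and use $Q\leqslant1$ and $\omega=e^{-u/2}$ on $[0,r^2]$. □

In particular, $Q\leqslant Cr^5$ on $I$.

## B A Fractional Clustering

For a measure $\lambda$ of mass $k$ on $\Theta$, define
$$\Lambda(x,u)=\int p_\theta(x,u)\,d\lambda(\theta),\qquad H_\lambda(\theta)=\int\!\!\int_{\mathbb R}e^{-\Lambda(x,u)}f_\theta(x,u)\,du\,d\nu(x).$$
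The second quantity is the mass that an independent challenger of type $\theta$ wins against a Poisson process of independent centers with intensity $\lambda$.

**Lemma 3.** *There are a constant $B\geqslant1$ depending only on $R$ and a measure $\lambda$ of mass $k$ on $\Theta$ such that $H_\lambda\leqslant1/k$ on $\Theta^+$, and every $(a,b)$ in the support of $\lambda$ satisfies*
$$|b|\leqslant B/r,\qquad \nu\{x:\|x-a\|\leqslant\|x-a'\|\}\geqslant c\,\kappa(\nu)\quad\text{for all }a'\in\mathbb R^d.\tag{5}$$

*Proof.* The measures of mass $k$ on $\Theta$ form a weakly compact convex set, and $H_\lambda(\theta)$ is jointly continuous. Send $\lambda$ to the set of such measures supported on the maximizers of $H_\lambda$ over $\Theta$. This correspondence has a closed graph and nonempty convex values, so it has a fixed point $\lambda$ (Glicksberg, 1952). For this measure,
$$k\max_\Theta H_\lambda=\int H_\lambda\,d\lambda=\iint e^{-\Lambda}(-\partial_u\Lambda)\,du\,d\nu=1-e^{-k}<1.$$
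It suffices to show that every maximizer $\theta=(a,b)$ of $H_\lambda$ over the larger set $\Theta^+$ satisfies (5). Such a maximizer then lies in $\Theta$. The two maxima therefore agree, and every support point of $\lambda$ is a maximizer over $\Theta^+$.

Let $G=\partial_ue^{-\Lambda}$, which is positive and bounded. We claim that, for every $x$,
$$\int Gf_\theta\,du\geqslant cw_\theta,\qquad\int(1+|u|)\,Gf_\theta\,du\leqslant Cw_\theta.\tag{6}$$
By Lemma 2, both $\Lambda$ and $-\partial_u\Lambda$ are comparable to $e^{-u}$ when $|u|\leqslant u_0$, and $-\partial_u\Lambda\leqslant C\omega$ everywhere. Integrating over $[0,1]$ gives the first bound. The same estimates give the second bound on $u\geqslant-u_0$. For $u<-u_0$, we have $G\leqslant ke^{-cr^5}$, while $\int(1+|u|)f_\theta\,du\leqslant Cr^2$ by (2). This range contributes at most $w_\theta$, which proves (6).

Let $\pi$ be the probability measure on pairs $(x,u)$ that is proportional to $Gf_\theta\,du\,d\nu$. By (6), its first marginal has density between $c$ and $C$ with respect to $\nu$, and $\mathbb E_\pi|u|\leqslant C$.

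Now differentiate $H_\lambda(\theta)=\mathbb E\,e^{-\Lambda(x,U_\theta)}$. By (2), $\nabla_aU_\theta=x-a$ and $\partial_bU_\theta=Z-r-b$. Hence $\nabla H_\lambda(\theta)$ is a positive multiple of $\bar\theta-\theta$, where
$$\bar\theta=\mathbb E_\pi\Big(x,\ \frac{u+m_\theta(x)}{r+b}\Big).$$
The last coordinate of $\bar\theta$ has absolute value at most $C(1+b^2)/r\leqslant1$, so $\bar\theta\in\Theta$. Since $\theta$ is a maximizer over a convex set containing $\bar\theta$, we must have $\theta=\bar\theta$. This gives $|b|\leqslant1$, and then $|b|\leqslant B/r$.

It also gives $a=\mathbb E_\pi x$. Put $L(x)=\langle x-a,a'-a\rangle$. Every $x$ with $L(x)\leqslant0$ satisfies $\|x-a\|\leqslant\|x-a'\|$, so we may assume that $L$ is not almost everywhere zero. Since $\mathbb E_\pi L=0$, Cauchy–Schwarz gives
$$\mathbb E_\pi|L|=2\,\mathbb E_\pi\max\{-L,0\}\leqslant2\sqrt{\pi(L<0)\,\mathbb E_\pi L^2}.$$
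Comparing $\pi$ with $\nu$ yields $\nu(L<0)\geqslant c\,\kappa(\nu)$. □

Fix this $\lambda$, and let $S$ be its support.

## C Rounding the Fractional Clustering

Recall that the nuclear norm of an operator is the sum of its singular values. The rank-one operator $\psi'\otimes\psi:e\mapsto\langle\psi,e\rangle\psi'$ has nuclear norm $\|\psi'\|\|\psi\|$.

**Lemma 4.** *Let $A$ be an operator between Hilbert spaces with nuclear norm at most one, and let $\chi_1,\ldots,\chi_J$ be vectors of norm at most one in its domain. Let $z\in\mathbb R_{\geqslant0}^J$ and $T\geqslant8$. There is a vector $z'$ with $\lfloor z_t\rfloor\leqslant z'_t\leqslant\lceil z_t\rceil$, with the same coordinate sum as $z$, and with at most $T$ noninteger coordinates, such that*
$$\Big\|A\sum_t(z'_t-z_t)\chi_t\Big\|\leqslant\frac{80}{\sqrt T}.$$

*Proof.* Suppose that $j>T$ coordinates are currently noninteger. Define $\Gamma y=\sum_ty_t\chi_t$ for $y\in\mathbb R^j$ indexed by these coordinates, and put $i=\lfloor j/8\rfloor$.

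The squared singular values of $\Gamma$ sum to at most $j$. Thus $\|\Gamma y\|\leqslant\sqrt8\,\|y\|$ on a subspace of codimension at most $i$. Similarly, $\|Ae\|\leqslant8\|e\|/j$ on a subspace of codimension at most $i$. There is therefore a subspace $V\subseteq\mathbb R^j$, of codimension at most $2i+1\leqslant j/2$, on which
$$\sum_ty_t=0\qquad\text{and}\qquad\|A\Gamma y\|\leqslant8\sqrt8\,\|y\|/j.$$

Move the noninteger coordinates to a vertex of the polytope $(z+V)\cap\prod_t[\lfloor z_t\rfloor,\lceil z_t\rceil]$. At most $j/2$ of them remain noninteger. The move has length at most $\sqrt j$, so its error is at most $8\sqrt8/\sqrt j$. Repeat while more than $T$ coordinates are noninteger. The errors sum to at most $8\sqrt8\,(1-2^{-1/2})^{-1}T^{-1/2}\leqslant80/\sqrt T$. □

To apply this lemma, we express the tails and densities as inner products.

**Lemma 5.** *For $\theta\in S$ and $u\in I$, one has $kp_\theta(x,u)\asymp Q(u)$. Moreover, there are vectors in a Hilbert space such that, for $u\in I$,*
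$$kp_\theta(x,u)=\langle\psi(x,u),\chi_\theta\rangle\quad(\theta\in S),\qquad f_\theta(x,u)=w_\theta\langle\psi'(x,u),\chi'_\theta\rangle\quad(\theta\in\Theta^+).$$
*They depend continuously on their arguments and satisfy $\|\chi_\theta\|,\|\chi'_\theta\|\leqslant3$, $\|\psi\|\leqslant CQ$, and $\|\psi'\|\leqslant C\omega$.*

*Proof.* Given $\|x\|$ and $u$, the threshold $h_\theta$ is a rational function of
$$z_1=\langle x,a\rangle/R^2,\qquad z_2=\|a\|^2/R^2,\qquad z_3=rb/B.$$
These variables lie in $[-1,1]$ when $\theta\in S$. Let them range over complex numbers of modulus at most 2. Then $m_\theta=O(1)$ and $b=O(1/r)$. Since $|u|\leqslant r^2$,
$$h_\theta-\Big(r+\frac ur\Big)=\frac{m_\theta}{r+b}-\frac{ub}{r(r+b)}=O(1/r).\tag{7}$$
For real variables, (1) gives the first assertion. For complex $h$, the formula $\overline\Phi(h)=\int_0^\infty\varphi(h+t)\,dt$ gives $|\overline\Phi(h)|\leqslant e^{(\operatorname{Im}h)^2/2}\,\overline\Phi(\operatorname{Re}h)$. Hence $|kp_\theta|\leqslant CQ$ on the polydisc. By Cauchy's estimates,
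$$kp_\theta=\sum_{i,j,l\geqslant0}c_{ijl}\,z_1^iz_2^jz_3^l,\qquad|c_{ijl}|\leqslant CQ\,2^{-(i+j+l)},$$
where the real coefficients $c_{ijl}$ depend only on $\|x\|$ and $u$. In the space $\bigoplus_{i,j,l}(\mathbb R^d)^{\otimes i}$, take
$$\chi_\theta=\big(2^{-(i+j+l)/2}z_2^jz_3^l\,(a/R)^{\otimes i}\big)_{i,j,l},\qquad\psi=\big(2^{(i+j+l)/2}c_{ijl}\,(x/R)^{\otimes i}\big)_{i,j,l}.$$

For $f_\theta/w_\theta$, use $z_3=b/\log r$ instead. Equation (4) remains valid on the polydisc, and gives $\operatorname{Re}(ry)\geqslant u-|u|/4+\operatorname{Re}(b^2/2)-C$. Also
$$|\operatorname{Im}y|\leqslant C\Big(\frac{|u|\log r}{r^2}+\frac{\log^2r}r\Big),$$
so $\operatorname{Re}(y^2)\geqslant-|u|/2-1$ for $u\in I$. Thus $|f_\theta/w_\theta|\leqslant C\omega$ on the polydisc, and the same construction applies. □

Put $n=2\lfloor r^2/16\rfloor$. This will be the size of almost every simplex.

**Lemma 6.** *There is a finitely supported measure $\widehat\lambda$ on $S$ with total mass in $[k-16,k]$ such that all its atoms have even integer mass, all but at most $n^2$ of these masses are multiples of $n$, and $\widehat\Lambda=\int p_\theta\,d\widehat\lambda(\theta)$ satisfies*
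$$\int\!\!\int_Ie^{-\widehat\Lambda}f_\theta\,du\,d\nu\leqslant\frac1k+\frac C{k^2}\qquad\text{for every }\theta\in\Theta^+.\tag{8}$$

*Proof.* By Lemma 5, there is a $c_0>0$ such that the integral of $p_\theta$ against any measure on $S$ of mass at least $k/2$ is at least $c_0Q$ on $I$. Define
$$A_1=\int\!\!\int_Ie^{-\Lambda}\,\psi'\otimes\psi\,du\,d\nu,\qquad A_2=\int\!\!\int_Ie^{-c_0Q}\,\omega\;\psi\otimes\psi\,du\,d\nu.$$
By (3), the operator $A:e\mapsto(A_1e,A_2e)$ has nuclear norm at most $C$.

Replace $\lambda$ by a finitely supported measure on $S$ of the same mass, changing $\int\chi_\theta\,d\lambda$ by at most one in norm. Apply Lemma 4, after rescaling, to the masses divided by $n$, with $T=n^2$. This creates an error of at most $Cn/\sqrt T=C$. Apply it again to the masses divided by 2, with $T=8$. Masses that are multiples of $n$ do not move in this step. Finally, round the at most eight remaining masses down to even integers.

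The resulting measure $\widehat\lambda$ has the stated form. The vector $e=\int\chi_\theta\,d(\widehat\lambda-\lambda)$ satisfies $\|Ae\|\leqslant C$ and $\|e\|\leqslant6k$.

On $I$ we have $\widehat\Lambda-\Lambda=\langle\psi,e\rangle/k$. Taylor's theorem gives
$$e^{-\widehat\Lambda}\leqslant e^{-\Lambda}-e^{-\Lambda}(\widehat\Lambda-\Lambda)+\tfrac12e^{-c_0Q}(\widehat\Lambda-\Lambda)^2.$$
Multiply by $f_\theta$ and integrate, using $f_\theta\leqslant Cw_\theta\omega$ in the last term. The left side of (8) is at most
$$H_\lambda(\theta)-\frac{w_\theta}k\langle\chi'_\theta,A_1e\rangle+\frac{Cw_\theta}{k^2}\langle e,A_2e\rangle\leqslant\frac1k+\frac{Cw_\theta}k.$$
Since $w_\theta\leqslant1/k$, this proves (8). □

## D Simplices Against a Weakly Aligned Challenger

**The clustering.** Split each atom of $\widehat\lambda$ into *blocks* of $n$ centers and at most one shorter block. Every block has between 2 and $n$ centers, all of one type, and at most $n^2$ blocks are short.

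Give a block of size $j$ the unit directions of a centered regular simplex. These sum to zero, have pairwise inner product $-1/(j-1)$, and span $j-1$ dimensions. Place different blocks in mutually orthogonal subspaces. This defines a clustering $\mathcal C$ with at most $k$ centers, using at most $k-1$ noise dimensions.

Let center $i$ have type $\theta_i=(a_i,b_i)$ and direction $v_i$. Write $Z_i=\langle\xi,v_i\rangle$, $h_i=h_{\theta_i}(x,u)$, and $p_i=\overline\Phi(h_i)$. Then $\sum_ip_i=\widehat\Lambda$, and $p_i\asymp Q/k$ on $I$. Within a block of size $j$, the sum of $v_i\otimes v_i$ is $j/(j-1)$ times an orthogonal projection. Consequently,
$$\sum_i\langle v,v_i\rangle^2\leqslant2\qquad\text{for every unit vector }v.\tag{9}$$

Fix a unit vector $v$, and put $Y=\langle\xi,v\rangle$, $\rho_i=\langle v,v_i\rangle$, and $\eta=r^{-3/2}$.

**Lemma 7.** *Let $\mathcal B$ be a union of blocks that contains at least $k/2$ centers and has $\rho_i\leqslant\eta$ for all $i\in\mathcal B$. Let $\alpha$ be the sum of $\rho_i^2$ over those $i\in\mathcal B$ with $\rho_i\geqslant-\eta$. For $u\in I$ and $\tau\in[r-1,3r]$,*
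$$\Pr[Z_i\leqslant h_i\ \forall i\in\mathcal B\mid Y=\tau]\leqslant\exp\Big(-\sum_{i\in\mathcal B}p_i+\frac{-cr^2Q^2+\alpha(Cr^2Q^2-cr^3Q)}k\Big)+k^{-3}.$$

*Proof.* Call $i\in\mathcal B$ *retained* if $|\rho_i|\leqslant\eta$. Discard the constraints of the other indices, which only increases the probability.

*Making the blocks independent.* Given $Y=\tau$, we have $Z_i=\rho_i\tau+W_i$, where $W$ is centered with covariances $\langle v_i,v_j\rangle-\rho_i\rho_j$.

For retained indices, let $V$ be a centered Gaussian vector with variances $s_i^2=1-2\rho_i^2$, with covariance $-1/(2n)$ within a block, and with covariance zero between blocks. This matrix is diagonally dominant, so $V$ exists. Let $Y'$ be an independent standard normal variable, and put $W'_i=|\rho_i|Y'+V_i$. The variances of $W'$ equal those of $W$, and its covariances are at least as large. By Slepian's inequality, we may replace $W$ by $W'$.

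The event $|Y'|>3r$ has probability at most $k^{-3}$. Given $Y'=y$ with $|y|\leqslant3r$, the blocks are independent, and the constraints read
$$\frac{V_i}{s_i}\leqslant t_i(y):=\frac{h_i-\rho_i\tau-|\rho_i|y}{s_i}.$$
By (7), $h_i\in[r-1,3r]$. Also $t_i(y)=h_i+O(r|\rho_i|)$. Hence $t_i(y)\geqslant r/2$, and (1) gives
$$\overline\Phi(t_i(y))=p_i\,e^{O(r^2|\rho_i|)}.\tag{10}$$
The exponent in (10) is always $O(\sqrt r)$. By (9), it is $O(1)$ for all but at most $2r^4$ indices.

*The gain within a block.* Two variables $V_i/s_i$ and $V_j/s_j$ in one block have correlation at most $-1/(2n)$. Condition on the first and use (1) and $n\leqslant r^2/8$. The probability that both violate their constraints is at most
$$\overline\Phi(t_i)\,\overline\Phi\Big(t_j+\frac{t_i}{2n}\Big)\leqslant e^{-1}\,\overline\Phi(t_i)\,\overline\Phi(t_j).$$
Let $P$ be the sum of $\overline\Phi(t_i(y))$ over the retained indices of the block. By (10), $P<2$. Bonferroni's inequality bounds the probability of no violation in the block by
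$$1-P+P^2/4=(1-P/2)^2\leqslant e^{-P-P^2/4}.$$
At least $k/(4n)$ blocks of $\mathcal B$ have size $n$ and all $|\rho_i|\leqslant r^{-2}$. Each of them has $P\geqslant cnQ/k$. Multiplying over blocks, the conditional probability of no violation is at most
$$\exp\Big(-\sum_{i\text{ retained}}\overline\Phi(t_i(y))-\frac{cr^2Q^2}k\Big).\tag{11}$$

*Averaging over $Y'$.* Since $\overline\Phi$ is convex on $(0,\infty)$, the sum in (11) is at least its value at $y=0$ plus $\ell y$, where $\ell=\sum|\rho_i|\varphi(t_i(0))/s_i$, summed over retained indices. Averaging over $Y'$ costs a factor of at most $e^{\ell^2/2}$. By Cauchy–Schwarz, the Mills bounds, and (10),
$$\ell^2\leqslant Cr^2\alpha\,\frac{Q^2}{k^2}\big(k+r^4e^{C\sqrt r}\big)\leqslant\frac{Cr^2\alpha Q^2}k.\tag{12}$$

*The sum at $y=0$.* We claim that every retained index satisfies
$$\overline\Phi(t_i(0))\geqslant p_i+\varphi(h_i)\tau\rho_i+cr^3\rho_i^2Q/k.\tag{13}$$
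Put $\Delta=h_i-t_i(0)=\tau\rho_i+O(r\rho_i^2)$. The second derivative $t\varphi(t)$ of $\overline\Phi$ is positive for $t>0$, and is at least $cr\varphi(h_i)$ within distance $1/r$ of $h_i$. Therefore
$$\overline\Phi(h_i-\Delta)\geqslant p_i+\varphi(h_i)\Delta+cr\varphi(h_i)\min\{\Delta^2,|\Delta|/r\}.$$
Since $|\Delta|\geqslant r|\rho_i|/2$ and $|\rho_i|\leqslant r^{-3/2}$, the minimum is at least $r^{3/2}\rho_i^2/4$. The last term thus dominates the error $O(r\rho_i^2)\varphi(h_i)$ from replacing $\Delta$ by $\tau\rho_i$. As $\varphi(h_i)\geqslant crQ/k$, this proves (13).

A discarded index satisfies $0\geqslant p_i+\varphi(h_i)\tau\rho_i$, because $\varphi(h_i)\tau\eta\geqslant(r-1)^2r^{-3/2}p_i\geqslant p_i$. In each block, $h_i$ is constant and the $\rho_i$ sum to zero. Adding these inequalities to (13) therefore cancels the linear terms:
$$\sum_{i\text{ retained}}\overline\Phi(t_i(0))\geqslant\sum_{i\in\mathcal B}p_i+\frac{cr^3\alpha Q}k.$$
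Together with (11) and (12), this proves the lemma. □

## E Proof of Theorem 1

Consider a challenger of type $\theta=(a,b)$ and direction $v$, and let $F$ be the mass it captures. Projecting $a$ onto $B_R^d$ can only increase $F$, so assume $a\in B_R^d$.

### E.1 Extreme Scores and Extreme Types

Choose one center from each block. There are at least $(k-16)/n$ of them. Given $x$, their scores are independent, and each exceeds $-u_0$ with probability at least $cr^5/k$. The probability that none does is at most $e^{-cr^3}\leqslant k^{-3}$. Hence the challenger captures mass at most $k^{-3}$ at scores $U_\theta\leqslant-u_0$.

Suppose that $|b|>\log r$. If $b=-r$, then $U_\theta\leqslant-r^2/2<-u_0$ everywhere. Otherwise,
$$h_\theta(x,-u_0)\geqslant r+\frac{b^2}{4(r+|b|)}\geqslant r+\frac1r.$$
In both cases, (1) gives $F\leqslant e^{-1}/k+k^{-3}$, which suffices.

Now assume $\theta\in\Theta^+$. Scores above $r^2$ have probability at most $\overline\Phi(1.9r)\leqslant k^{-3}$. For $u\in I$, put $\tau=h_\theta(x,u)\in[r-1,3r]$. Conditioning on $x$ and on the challenger's score gives
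$$F\leqslant\int\!\!\int_Igf_\theta\,du\,d\nu+2k^{-3},\qquad g(x,u)=\Pr[Z_i<h_i\ \forall i\mid Y=\tau].\tag{14}$$

Let $M$ be the measure $e^{-\widehat\Lambda}f_\theta\,du\,d\nu$ on $B_R^d\times I$, and let $|M|$ be its mass. Since $\widehat\Lambda\asymp Q$, Lemma 2 gives
$$|M|\asymp\int Q\,dM\asymp\int Q^2\,dM\asymp w_\theta.\tag{15}$$
The lower bounds come from $u\in[0,1]$, and the upper bounds from (3). We will prove that
$$\int\!\!\int_Igf_\theta\,du\,d\nu\leqslant|M|-\frac{cr^2w_\theta}k+k^{-3}.\tag{16}$$

### E.2 Challengers Weakly Aligned with Every Center

Suppose that $\rho_i\leqslant\eta$ for all $i$. Apply Lemma 7 to all blocks. The fraction in its exponent has absolute value at most $k^{-1+o(1)}$ on $I$, so
$$g\leqslant e^{-\widehat\Lambda}\Big(1+\frac{-cr^2Q^2+\alpha(Cr^2Q^2-cr^3Q)}k+k^{-3/2}\Big)+k^{-3}.$$
Integrate against $f_\theta$ and use (15). The coefficient of $\alpha$ is at most $(Cr^2-cr^3)w_\theta/k$, which is negative. The remaining terms give (16).

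### E.3 Challengers Strongly Aligned with Some Center

Suppose that some center, say center 1, has $\rho_1>\eta$. Write $v_1=\rho_1v+\sqrt{1-\rho_1^2}\,v'$ for a unit vector $v'\perp v$. Put $Y''=\langle\xi,v'\rangle$, and let $\Pi$ be the orthogonal projection onto the span of $v$ and $v'$.

Let $\mathcal B$ be the union of the blocks in which every direction satisfies $\|\Pi v_i\|\leqslant r^{-2}$. By (9), this omits at most $4r^4$ blocks, and hence at most $r^6$ centers. Let $\mathcal E$ be the event that $Z_i\leqslant h_i$ for all $i\in\mathcal B$. Then
$$g\leqslant\Pr[\mathcal E\mid Y=\tau]-\Pr[\mathcal E,\ Z_1\geqslant h_1\mid Y=\tau].\tag{17}$$
We have $\sum_{i\in\mathcal B}p_i\geqslant\widehat\Lambda-Cr^6Q/k$ and $\alpha\leqslant2$. By Lemma 7 and (15), the first probability in (17) integrates against $f_\theta$ to at most $|M|+Cr^6w_\theta/k+k^{-3}$. To prove (16), it is enough to show that the second integrates to at least $cr^8w_\theta/k$.

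We will use only scores $u=O(1)$. For these, $h_i=r+O(1/r)$, $|\tau-r|\leqslant1$, and $f_\theta\geqslant cw_\theta$. Condition further on any value of $Y''$ in $[0,r]$. Then $\|\Pi\xi\|\leqslant2r$, so each $Z_i$ with $i\in\mathcal B$ has conditional mean at most $2/r$ in absolute value and conditional variance at most one. By Šidák's inequality, $\mathcal E$ has conditional probability at least
$$\big(1-2\overline\Phi(r-C/r)\big)^k\geqslant c.$$
It remains to bound from below the probability that $Y''\in[0,r]$ and $Z_1\geqslant h_1$.

*Suppose that $\rho_1\leqslant1-r^{-2}$.* Take any $x$ and any $u\in[0,1]$, so that $\tau\geqslant r$. The inequality $Z_1\geqslant h_1$ holds once $Y''$ is at least
$$\frac{h_1-\rho_1\tau}{\sqrt{1-\rho_1^2}}\leqslant r\sqrt{\frac{1-\rho_1}{1+\rho_1}}+\frac C{r\sqrt{1-\rho_1^2}}.$$
For $\rho_1\leqslant1/2$, the right side is at most $r(1-\eta/2)+C/r$. For $\rho_1>1/2$, it is at most $r/\sqrt3+C$. Both are below $r-1/(3\sqrt r)$. By (1),
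$$\Pr\Big[r-\frac1{3\sqrt r}\leqslant Y''\leqslant r\Big]\geqslant\frac{e^{\sqrt r/4}-1}k\geqslant\frac{r^8}k.$$
This gives the required integral.

*Suppose that $\rho_1>1-r^{-2}$.* Restrict to the points $x$ with $\|x-a_1\|\leqslant\|x-a\|$. By (5), these have mass at least $c\,\kappa(\nu)\geqslant cr^8/k$. If both scores in (2) are evaluated at $Z=\tau$, then
$$U_{\theta_1}-U_\theta=(b_1-b)\Big(\tau-r-\frac{b+b_1}2\Big)+\frac{\|x-a\|^2-\|x-a_1\|^2}2.\tag{18}$$
We choose a unit interval of scores on which the first term is also nonnegative.

- If $b\leqslant b_1$, take $u\in[2B,2B+1]$. Then $\tau-r\geqslant B/r\geqslant(b+b_1)/2$.
- If $b>b_1$, take $u\in[-2R^2-2B-1,\,-2R^2-2B]$. Since $b>b_1\geqslant-B/r$,
$$u+m_\theta(x)\leqslant\frac{b^2}2-2B\leqslant\frac{b^2+rb+(r+b)b_1}2=(r+b)\,\frac{b+b_1}2.$$
Thus $\tau-r\leqslant(b+b_1)/2$.

For these pairs $(x,u)$, the difference (18) is nonnegative, which means that $h_1\leqslant\tau$. If $Y''\geqslant2$, then $Y''\geqslant h_1/r\geqslant h_1\sqrt{(1-\rho_1)/(1+\rho_1)}$, and so
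$$Z_1=\rho_1\tau+\sqrt{1-\rho_1^2}\,Y''\geqslant\rho_1h_1+(1-\rho_1)h_1=h_1.$$
Since $\Pr[2\leqslant Y''\leqslant r]\geqslant c$, we again obtain the required integral. This completes the proof of (16).

### E.4 Conclusion

By (14), (15), (16), and Lemma 6,
$$F\leqslant\Big(\frac1k+\frac C{k^2}\Big)\Big(1-\frac{cr^2}k\Big)+3k^{-3}.$$
Since $r^2\sim2\log k$, this is at most $1/(k+c\log k)$ after decreasing $c$. The theorem follows for standard Gaussian noise.

For a general covariance, we argue as in the proof of Theorem 8 of Mandal et al. (2026). Build $\mathcal C$ inside $\mathbb R^d\times E$, where $E$ is the top eigenspace. Its noise components span a proper subspace $E_0$ of $E$.

Let $y_1$ be the part of a challenger's noise component orthogonal to $E_0$. The variable $\langle\xi,y_1\rangle$ is independent of $x$ and of the projection of $\xi$ onto $E_0$, and it has variance $t^2\leqslant\|y_1\|^2$. Replace $y_1$ by a vector of length $t$ in $E\cap E_0^\perp$. This preserves the joint law of all inner products in the distance comparisons and does not increase the challenger's norm. The captured mass therefore does not decrease. The new challenger lies in $\mathbb R^d\times E$, where the bound has already been proved. □
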